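# The Cost of Nesting in Planar Regression from Recursive Partitioning Schemes

Claude

*Autonomous unpublished manuscript*

A bounded response is regressed on two features by taking means within axis-parallel boxes. If the best tree with $m$ boxes has squared bias $O(m^{-\gamma})$, then trees regrown as data accrue achieve risk $n^{-\gamma/(\gamma+1)}$, up to logarithms. When the partitions must be nested, the worst-case exponent becomes $\gamma/(\gamma+c)$. For independent or nearly independent features, and partitions chosen with knowledge of the distribution, $c$ is exactly the golden ratio. For such features a scheme that knows only $\gamma$ attains $c=\frac12\{1-\gamma+\sqrt{(\gamma+1)(\gamma+5)}\}$, and this is minimax when $\gamma\ge2$. For arbitrarily dependent features, $c=2$.

*AMS subject classifications:* Primary, 62G08; Secondary, 62C20, 41A25.

*Key words and phrases:* Nested partitions, regression trees, rates of convergence, lower bounds.

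## 1. INTRODUCTION AND SUMMARY

This paper studies how fast within-box means can converge when a split, once made, is never withdrawn. Gordon and Olshen [8] proved almost sure consistency for such nested partitions. Nesting gives them a martingale, and it allows a tree to be updated instead of rebuilt. Olshen [12] later showed that almost sure consistency can fail without it. We ask how far the consistency theorems of [8] can be strengthened to rates of convergence.

Let $(X,Y),(X_1,Y_1),\dots$ be iid, with $X$ in the unit square and $0\le Y\le1$, and put $h(x)=E\{Y\mid X=x\}$. Suppose that for each $m$ some tree with at most $m$ rectangular boxes approximates $h$ with mean squared error $O(m^{-\gamma})$. These trees need have no splits in common. Write

$$\phi=\frac{1+\sqrt5}{2},\qquad c_\gamma=\frac{1-\gamma+\sqrt{(\gamma+1)(\gamma+5)}}{2},$$

so that $\phi<c_\gamma<2$. Up to logarithmic factors, the risk $n^{-\gamma/(\gamma+c)}$ is attainable with the following values of $c$.

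| Partitions | Features | $c$ | Exponent shown to be best possible |
|---|---|---|---|
| Regrown from the data | Arbitrary | $1$ | (Classical benchmark) |
| Nested, distribution known | Nearly independent | $\phi$ | For all $\gamma>0$ |
| Nested, only $\gamma$ known | Nearly independent | $c_\gamma$ | For $\gamma\ge2$ |
| Nested, distribution known or not | Arbitrary | $2$ | For all $\gamma>0$ |

Near independence, defined in Section 2, includes every density bounded away from zero and infinity. At $\gamma=2$ the four exponents are about $0.667$, $0.553$, $0.528$ and $0.5$. Thus nesting has a polynomial cost even when $X$ is uniform, and ignorance of $h$ has a further polynomial cost. For $\gamma<2$ we show only that the best constant in the third row lies in $[\phi,c_\gamma]$.

Section 3 gives the upper bounds. Superimposing trees can square their size, and this gives $c=2$. With independent features one can do better, by taking vertical cuts from one tree and horizontal cuts from another. Sections 4, 5 and 6 give the three lower bounds. These apply to every nested scheme of rectangles, however it uses the responses. They concern within-box means, and do not cover estimators that subsequently prune or shrink.

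Rates for trees optimized at a fixed sample size are studied by Donoho [6] and by Xu, Ghosh and Tan [14]. Binev et al. [1] use approximation classes like ours, but within one master tree, where splits cannot conflict. Trees with permanent splits are common in work on data streams [5], and nested Mondrian partitions attain the minimax rate for Lipschitz functions [11]. The lower bounds of Blanc, Lange and Tan [2] concern particular greedy rules. Comparing a nested sequence with the optimum at every size is a familiar idea in clustering; the last step of Section 6 resembles the bidding arguments of Chrobak et al. [4].

## 2. PRELIMINARIES

Let $F$ be the distribution of $X$ on $U=(0,1]^2$. A *box* is a product of two intervals, called a basic box in [8]. A *scheme* consists of integers $k(n)\ge1$ and finite partitions $Q^{(n)}$ of $U$ into boxes, with $Q^{(n)}$ depending measurably on the first $n$ observations. It is *nested* if $Q^{(n+1)}$ always refines $Q^{(n)}$.

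As in [8, (3.5)], the estimate $\hat h_n$ on a box of $Q^{(n)}$ is the mean of the responses there if the box holds at least $k(n)$ observations, and is $0$ otherwise. Put $R_n=\int(\hat h_n-h)^2\,dF$. The *risk* is $ER_n$.

For a partition $Q$ with $|Q|$ boxes, and for $\delta>0$, define

$$A(Q)=\sum_{B\in Q}\inf_a\int_B(h-a)^2\,dF,\qquad S(Q,\delta)=\sum_{B\in Q}\min\{F(B),\delta\}.\tag{2.1}$$

Then $R_n\ge A(Q^{(n)})$. If we choose from each box a subset of probability at most $\delta$, the union of these subsets has probability at most $S(Q,\delta)$.

A *tree partition* arises from $U$ by repeatedly dividing one box according as $x_a\le t$ or $x_a>t$, where $a\in\{1,2\}$. The dividing segment is a *cut*. A tree with $m$ boxes has $m-1$ cuts, no two of which cross.

Let $a_m$ be the infimum of $A(Q)$ over trees with at most $m$ boxes. The class $\mathcal P(\gamma,K)$ consists of the distributions of $(X,Y)$ for which $a_m\le Km^{-\gamma}$ for all $m$. Its subclass $\mathcal P(\gamma,K,\kappa)$ has *nearly independent* features, meaning that $\kappa^{-1}G\le F\le\kappa G$ for some product probability measure $G$.

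The letter $C$ denotes constants that may change from line to line. They depend on fixed parameters such as $\gamma,K,\kappa$, and not otherwise on the distribution. We write $P_n$ for empirical probability.

**2.2. LEMMA.** *For $n\ge2$ there is an event $\Omega_n$, of probability at least $1-n^{-2}$, on which*

$$|P_n(H)-P(H)|\le\sqrt{\tau P(H)}+\tau,\qquad \tau=CJ\,\frac{\log n}{n}.\tag{2.3}$$

*Here $H$ is any event $\{X\in B,\,Y>y\}$ or $\{X\in B,\,h(X)=y\}$, with $B$ a box and $J=1$, or any event $\{X\notin B_1\cup\dots\cup B_J\}$, with $J\ge1$ boxes. In particular, $P_n(H)\le2P(H)+2\tau$ and $P(H)\le2P_n(H)+3\tau$.*

*Proof.* We use the Vapnik–Chervonenkis inequalities [3, Theorem 5.1]. For a class with shatter coefficients $s(\cdot)$, each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $t$ with probability at most $4s(2n)e^{-nt^2/4}$. Our classes have $s(2n)\le(2n+1)^{CJ}$. Take $t^2=\tau$ with a sufficiently large constant, and sum over $J$. The second bound implies $\sqrt{P_n}\le\sqrt P+t$, and (2.3) follows. ∎

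**2.4. LEMMA.** *On $\Omega_n$, every scheme satisfies*

$$R_n\le A(Q^{(n)})+C|Q^{(n)}|\,\frac{k(n)+\log n}{n}.$$

*Proof.* Let $h_B$ be the mean of $h$ on $B$, and $\hat h_B$ the estimate there. Then $R_n-A(Q^{(n)})=\sum_BF(B)(\hat h_B-h_B)^2$. A box with fewer than $k(n)$ observations contributes at most $F(B)\le2k(n)/n+3\tau$. For any other box,

$$F(B)(\hat h_B-h_B)=\hat h_B\,(P-P_n)(X\in B)+\int_0^1(P_n-P)(X\in B,\,Y>y)\,dy.$$

The absolute value of this is at most $2\sqrt{\tau F(B)}+2\tau$. The box therefore contributes at most $16\tau$ if $F(B)\ge\tau$. Otherwise it contributes at most $F(B)<\tau$. ∎

We also need a standard bound for least squares [9, Theorem 11.5]. Suppose a class of $[0,1]$-valued functions has subgraphs of VC dimension $v$. The least squares fit to $t$ observations then has risk at most twice the best squared approximation error in the class, plus $Cv\log(2t)/t$.

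For trees with at most $m$ boxes the subgraphs are unions of $m$ three-dimensional boxes, so $v\le Cm\log(2m)$. The partition $\hat Q$ of a least squares tree consequently satisfies

$$EA(\hat Q)\le2a_m+Cm\log(2m)\log(2t)/t.\tag{2.5}$$

The same bound for the fit itself, with $t=n$ and $m\asymp n^{1/(\gamma+1)}$, gives the first row of the table.

## 3. RATES ATTAINED BY NESTED SCHEMES

**3.1. THEOREM.** *Let $\gamma>0$. In each of the following cases there is a nested scheme of tree partitions, with $k(n)=1$, for which*

$$ER_n\le C(\log n)^4\,n^{-\gamma/(\gamma+c)}\qquad(n\ge2).\tag{3.2}$$

*(a) $c=\phi$, for any given distribution in $\mathcal P(\gamma,K,\kappa)$. The partitions are nonrandom and depend on that distribution.*

*(b) $c=c_\gamma$, throughout $\mathcal P(\gamma,K,\kappa)$. The scheme depends only on $\gamma$.*

*(c) $c=2$, throughout $\mathcal P(\gamma,K)$. The scheme depends only on $\gamma$.*

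The main step converts an arbitrary sequence of trees into a nested one, looking a limited distance ahead in the sequence. Choosing splits by counting the segments they would sever is in the spirit of Paterson and Yao [13].

**3.3. LEMMA.** *Let $1\le\rho\le\phi$, $c=1+1/\rho$ and $J_i=\lceil\rho i\rceil$. Given tree partitions $\Pi_j$ with $|\Pi_j|\le2^j$, there are nested tree partitions $Q_i$, $i\ge1$, with $Q_i$ determined by $\Pi_1,\dots,\Pi_{J_i}$, such that*

$$|Q_i|\le Ci^3\,2^{ci}.\tag{3.4}$$

*For every $h$, and every $F$ that is nearly independent with constant $\kappa$,*

$$A(Q_i)\le2\kappa^2\sum_{j=i}^{J_i}A(\Pi_j).\tag{3.5}$$

*Proof.* Note that $c\ge\phi\ge\rho$. Let $\nu_{j,a}(B)$ count the cuts of $\Pi_j$ that are perpendicular to axis $a$ and meet the interior of $B$.

The smaller of $\nu_{j,1}(B)$ and $\nu_{j,2}(B)$ is at most the number of endpoints of cuts interior to $B$, counted with multiplicity. Otherwise a vertical and a horizontal cut would both traverse $B$, and they would cross. Hence every partition $Q$ into boxes satisfies

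$$\sum_{B\in Q}\min_a\nu_{j,a}(B)\le2^{j+1}.\tag{3.6}$$

*Construction.* Start with $Q_0=\{U\}$. Stage $i$ turns $Q_{i-1}$ into $Q_i$, and uses the weights

$$\Psi_a(B)=\sum_{l=i}^{J_i}2^{-cl}\min_{l\le j\le J_i}\nu_{j,a}(B),\qquad\Psi=\Psi_1+\Psi_2.$$

The stage proceeds in rounds. In each round, every box with $\max_a\Psi_a(B)\ge2^{-ci}$ is split perpendicular to an axis $a$ that attains the maximum. The stage ends when no such box remains.

To locate the split, choose a minimizing $j$ for each $l$. Put mass $2^{-cl}$ at the $x_a$-coordinate of each of the $\nu_{j,a}(B)$ cuts, and split at an atom that is a median of the total mass. Cuts on the splitting line meet the interior of neither daughter. So in each daughter $\Psi_a$ is at most half its former value, and the other weight is no larger than before. For the daughters $B',B''$ this gives

$$\max\{\Psi(B'),\Psi(B'')\}\le\tfrac34\Psi(B),\qquad\Psi(B')+\Psi(B'')\le\Psi(B)+\min_a\Psi_a(B).\tag{3.7}$$

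Since $\Psi(B)\le\sum_{l\ge i}2^{(1-c)l}\le C2^{(1-c)i}$, stage $i$ has at most $Ci$ rounds.

*Boxes met by a line.* The boxes that meet a horizontal line have disjoint projections on the first axis. Each vertical cut of $\Pi_l$ therefore meets the interior of at most one of them. Their values of $\Psi_1$ sum to at most $C2^{(1-c)i}$, so at most $C2^i$ of them are split vertically in one round. Horizontal splits do not change the number of boxes on the line. The same reasoning applies to vertical lines. Summing over rounds and stages, we find that every axis-parallel line meets at most $Ci2^i$ boxes of $Q_i$.

*Size.* Let $\Phi$ be the sum of $\Psi$ over the current partition. We have $\Psi_a(B)\le C2^{-ci}\nu_{J_i,a}(B)$. By (3.6) and (3.7), one round increases $\Phi$ by at most $C2^{J_i-ci}$, which is bounded because $\rho\le c$.

On passing from stage $i-1$ to stage $i$, the old terms of $\Psi$ do not increase. At most two new terms appear, each with $l\ge\rho(i-1)$. By the bound for lines, each adds at most

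$$2^{-cl}\cdot2^l\cdot Ci2^i=Ci\,2^{i-l/\rho}\le2Ci$$

to $\Phi$. Thus $\Phi\le Ci^2$ throughout stage $i$. A round splits at most $2^{ci}\Phi$ boxes, and (3.4) follows.

*Bias.* Let $B\in Q_i$. Both of its weights are below $2^{-ci}$, so their terms with $l=i$ vanish. Hence $\nu_{j,1}(B)=\nu_{j',2}(B)=0$ for some $j,j'\in[i,J_i]$. On $B$, a function constant on the boxes of $\Pi_j$ depends only on $x_2$. A function constant on those of $\Pi_{j'}$ depends only on $x_1$.

For a product measure $G$ and any $g_1,g_2$,

$$\inf_a\int_B(h-a)^2\,dG\le\int_B(h-g_1(x_1))^2\,dG+\int_B(h-g_2(x_2))^2\,dG.$$

This is the two-variable Efron–Stein inequality [7]. It follows by decomposing $h$ on $B$ orthogonally into a mean, two main effects and an interaction. Apply it with the best $L^2(G)$ approximations on $\Pi_{j'}$ and $\Pi_j$, and sum over $B$. This proves (3.5) for $F=G$ and $\kappa=1$. Comparing $F$ with $G$ on each side supplies the factor $\kappa^2$. ∎

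*Proof of Theorem 3.1.* In each case we define nested partitions $Q_i$ and set $Q^{(n)}=Q_i$ for $i=\lfloor(\log_2n)/(\gamma+c)\rfloor$.

For (a), choose $\Pi_j$ with $A(\Pi_j)\le2K2^{-\gamma j}$, and apply Lemma 3.3 with $\rho=c=\phi$.

For (b), let $\Pi_j$ be a least squares tree with at most $2^j$ boxes, fitted to the first $\lceil2^{(\gamma+1)(j-1)}\rceil$ observations. By (2.5), $EA(\Pi_j)\le Cj^22^{-\gamma j}$. Let $\rho\in(1,\phi)$ solve $\rho(\rho-1)=1/(\gamma+1)$. Then

$$1+1/\rho=c_\gamma,\qquad(\gamma+1)\rho=\gamma+c_\gamma.\tag{3.8}$$

Apply Lemma 3.3. Since $(\gamma+1)(J_i-1)\le(\gamma+c_\gamma)i\le\log_2n$, the partition $Q^{(n)}$ uses only the first $n$ observations.

For (c), use the trees of (b), and let $Q_i$ be the grid obtained by extending all cuts of $\Pi_1,\dots,\Pi_i$ across $U$. It refines $\Pi_i$ and has at most $4^{i+1}$ boxes.

In all three cases $EA(Q_i)\le Ci^22^{-\gamma i}$ and $|Q_i|\le Ci^32^{ci}$ for $i\ge1$. Lemma 2.4 gives (3.2). ∎

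## 4. THE GOLDEN RATIO CANNOT BE LOWERED

**4.1. THEOREM.** *For every $\gamma>0$ there are $K$ and a distribution in $\mathcal P(\gamma,K)$, with $X$ uniform and $Y$ binary, under which every nested scheme satisfies*

$$\limsup_n\,n^\beta ER_n=\infty\qquad\text{for all }\beta>\gamma/(\gamma+\phi).$$

The scheme may be designed for this particular distribution. The proof uses two lemmas, and the first says that small risk forces most boxes to be large. This needs proof, because a scheme that knows $h$ can place its splits so that observed errors cancel. With nested partitions, later observations undo the cancellation.

From here on $Y\in\{0,1\}$, and $h$ takes values in $\{\theta,2\theta,3\theta\}$ with $\theta=17^{-1/2}$. For integers $0\le a\le b$, $b\ge1$, and $j=1,2,3$,

$$\Big|\frac ab-j\theta\Big|=\frac{|17a^2-j^2b^2|}{17b^2(a/b+j\theta)}\ge\frac1{34b^2}.\tag{4.2}$$

**4.3. LEMMA.** *Let $F$ be arbitrary and $c>0$. Suppose a nested scheme has $ER_n\le C_0n^{-\beta}$ for all $n$, where $\beta>\gamma/(\gamma+c)$. Write $Q[m]=Q^{(\lceil m^{\gamma+c}\rceil)}$. There are $\varepsilon>0$, $C$ and $m_0$, depending only on $C_0,\beta,\gamma,c$, such that for $m\ge m_0$ and $\delta>0$,*

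$$EA(Q[m])\le Cm^{-\gamma-\varepsilon},\qquad ES(Q[m],\delta)\le Cm^{-\varepsilon}(m^{-\gamma}+\delta m^c).\tag{4.4}$$

*Proof.* We may assume that $\beta<1$ and that $n$ is large. Put $\Lambda_n=(\log n)^3$. Call $B\in Q^{(n)}$ *large* if $nF(B)\ge\Lambda_n$. Let $N_n$ count the large boxes, and let $Z_n$ be the union of the others. On $\Omega_n$, each of those others holds at most $3\Lambda_n$ observations. By (4.2),

$$F(Z_n)\le C\Lambda_n^4R_n\quad\text{on }\Omega_n.\tag{4.5}$$

Set $\xi_i=Y_i-h(X_i)$ and

$$W=\sum_{B\in Q^{(n)}\text{ large}}(nF(B))^{-1/2}\Big|\sum_{i\le2n}\xi_iI_B(X_i)\Big|.$$

Condition on the first $n$ observations. The inner sum has the form $s+\zeta$, where $s$ is fixed and $\zeta$ has mean zero and variance $v\ge nF(B)/6\ge1$. Also $E\zeta^4\le3v^2+v\le4v^2$, so Hölder's inequality gives $E|\zeta|\ge\sqrt v/2$. Since

$$E|s+\zeta|\ge\max\{|s|,\,E|\zeta|-|s|\}\ge E|\zeta|/2,$$

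we obtain $EN_n\le C\,EW$.

To bound $W$ from above, use nesting to divide each $B$ into boxes $B'$ of $Q^{(2n)}$. For each of these,

$$\Big|\sum_{i\le2n}\xi_iI_{B'}(X_i)\Big|\le\theta^{-1}\sum_{i\le2n}|\hat h_{2n}(X_i)-h(X_i)|\,I_{B'}(X_i).$$

This holds when the estimate is the sample mean. It also holds when the estimate is $0$, because $h\ge\theta$.

Now work on $\Omega_{2n}$. For large $B'$, apply Lemma 2.2 to the three level sets of $h$. The right side is then at most $Cn\int_{B'}|\hat h_{2n}-h|\,dF+C\log n$. The remaining boxes form the complement of $N_{2n}$ boxes. Together they hold at most $4nF(Z_{2n})+C(N_{2n}+1)\log n$ observations, each with $|\xi_i|\le1$.

The weights in $W$ are at most $\Lambda_n^{-1/2}$. The Cauchy–Schwarz inequality and (4.5) therefore give

$$W\le C\sqrt{nN_nR_{2n}}+Cn\Lambda_n^4R_{2n}+\frac{C(N_{2n}+1)}{\sqrt{\log n}}.$$

Off $\Omega_{2n}$ we have $W\le2n$. Take expectations, and use $\sqrt{xy}\le\eta x+y/\eta$ with $x=N_n$ and $\eta$ small. For large $n$,

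$$EN_n\le Cn^{1-\beta}(\log n)^{12}+\tfrac14EN_{2n}.$$

As $N_n\le n$, iteration yields $EN_n\le Cn^{1-\beta}(\log n)^{12}$. Hence

$$ES(Q^{(n)},\delta)\le EF(Z_n)+\delta EN_n\le C(\log n)^{12}n^{-\beta}(1+n\delta).$$

This and $A(Q^{(n)})\le R_n$ give (4.4), with $2\varepsilon=\beta(\gamma+c)-\gamma$. ∎

We next describe the regression functions used here and in Section 5. Let $X$ be uniform. Take positive integers $m,T,p$ with $m^\gamma\ge2$, $T^\gamma\ge2$ and $p\le m^{1+\gamma}$, and put $M=mT$. Let

$$V=\bigcup_{r=0}^{m-1}\Big(\frac rm,\frac{r+m^{-\gamma}}m\Big]\times(0,1],$$

a union of $m$ vertical strips with total area $m^{-\gamma}$.

Divide $U$ horizontally into $T$ equal *floors*. Divide each floor into $D=\lceil M^{\gamma+1}/(2pT)\rceil$ equal horizontal *bands*, and each band into $p$ equal horizontal *slots*. A slot has height $2\omega$, where $\omega=1/(2pTD)$. Our assumptions give

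$$D\ge T^\gamma/2,\qquad\tfrac12M^{-\gamma-1}\le\omega\le M^{-\gamma-1}.$$

A *pattern* declares one band in each floor to be *open*, and selects some slots in the open bands. The lower half of each selected slot is a *wire*, and carries a sign. Define

$$h=\begin{cases}2\theta\pm\theta&\text{on a wire, according to its sign},\\ 3\theta&\text{on }V\text{ outside the open bands},\\ 2\theta&\text{elsewhere}.\end{cases}$$

Call the pattern *admissible* if it has at most $2M$ wires. It then has three useful approximations.

- The constant $2\theta$ differs from $h$ on an area of at most $m^{-\gamma}+2M\omega$.
- The function $2\theta+\theta I_V$ uses $2m$ boxes, and differs from $h$ on an area of at most $2M\omega+2pT\omega m^{-\gamma}$.
- Cutting out the open bands first gives an exact tree with at most $2m(T+1)+T+4M$ boxes.

Consequently

$$a_1\le3m^{-\gamma},\qquad a_{2m}\le4M^{-\gamma},\qquad a_{9M}=0.\tag{4.6}$$

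In particular, every admissible pattern belongs to $\mathcal P(\gamma,4\cdot9^\gamma)$.

Call a box *wide* if its width is at least $1/m$, and *narrow* otherwise. The second lemma says that a good scheme must cover nearly all of the square with narrow boxes, while keeping the wires in wide ones.

**4.7. LEMMA.** *Let $m,T\to\infty$ with $M^{c-1}=O(m\log m)$. For an admissible pattern, suppose that random partitions $Q[m]$ and $Q[M]$ satisfy (4.4) at $m$ and $M$ respectively, with fixed constants, and that $Q[M]$ refines $Q[m]$. Then, uniformly in the pattern:*

*(a) the wide boxes of $Q[m]$ have expected total area $o(1)$;*

*(b) the part of the wires covered by narrow boxes of $Q[m]$ has expected area $o(M^{-\gamma})$.*

*Proof.* Consider a horizontal segment of length $\ell\ge1/m$ outside the open bands. On it, $h$ takes each of the values $2\theta$ and $3\theta$ on a length of at least $m^{-\gamma}\ell/2$. Any constant thus has squared error at least $\theta^2m^{-\gamma}\ell/8$ along the segment. The open bands have area $1/D$, so the wide boxes have area at most $1/D+Cm^\gamma A(Q[m])$. This proves (a).

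Next consider a vertical segment of length $\ell\ge2\omega$ outside $V$. On at least a quarter of it, $h=2\theta$. Any constant is at distance at least $\theta/2$ either from $2\theta$ or from both wire values. Its squared error is therefore at least $\theta^2/16$ times the length of the segment's intersection with the wires. So boxes of $Q[M]$ with height at least $2\omega$ cover a wire area of at most $CA(Q[M])$ outside $V$.

A box of $Q[M]$ of smaller height, lying inside a narrow box of $Q[m]$, has area at most $2\omega/m$. The area in (b) is thus at most

$$2M\omega m^{-\gamma}+CA(Q[M])+S(Q[M],2\omega/m).$$

By (4.4), its expectation is at most $2M^{-\gamma}m^{-\gamma}+CM^{-\gamma-\varepsilon}(1+M^{c-1}/m)=o(M^{-\gamma})$. ∎

*Proof of Theorem 4.1.* For each sufficiently large integer $g$, say $g\ge g_0$, take

$$m=m_g=2^{2^g},\qquad T=\lceil m^{\phi-1}\rceil,\qquad p=m,\qquad M_g=mT.$$

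Open the lowest band of each floor, and select all its slots, with positive signs. This gives $M_g$ wires. Compress the pattern vertically into the strip $(0,1]\times(2^{-g},2^{1-g}]$. Put $h=2\theta$ outside these strips.

List $m_{g_0},M_{g_0},m_{g_0+1},\dots$ as $\mu_1,\mu_2,\dots$. For large $g_0$ each term is at least twice its predecessor. Separate the finitely many strips involved in $\mu_1,\dots,\mu_t$, and use in them the trees of (4.6). This gives a tree with at most $C\mu_t$ boxes and error at most $4\sum_{u>t}\mu_u^{-\gamma}\le C\mu_{t+1}^{-\gamma}$. The distribution therefore lies in $\mathcal P(\gamma,K)$ for some $K$.

Suppose the conclusion fails for some nested scheme. Then Lemma 4.3 applies with $c=\phi$. Restrict $Q[m]$ and $Q[M]$ to strip $g$, and stretch the strip back to $U$. This multiplies the bounds on $A$ and $S$ by at most $2^g=\log_2m$, which is absorbed by halving $\varepsilon$. Since $\phi(\phi-1)=1$, we have $M^{\phi-1}=O(m)$. Lemma 4.7 thus applies as $g\to\infty$.

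Choose $x$ uniformly from $U$, independently of the data. By part (a), its box in $Q[m]$ is narrow with probability tending to one. The wires have total area at least $M^{-\gamma}/2$, spread evenly over floors and over first coordinates. By part (b), with probability tending to one the vertical line through $x$ meets a wide box both in the floor just above $x$ and in the floor just below.

When these events occur, the box containing $x$ has width less than $1/m$ and height at most $3/T$. Hence $ES(Q[m],3/M)\to1$. But $M\ge m^\phi$, so (4.4) says that this expectation tends to zero. ∎

## 5. SCHEMES THAT MUST LEARN THE REGRESSION FUNCTION

In Section 4 a scheme could know where the wires lie, but could not afford to avoid them. We now use fewer wires and hide their positions.

**5.1. THEOREM.** *Let $\gamma\ge2$ and $K\ge4\cdot9^\gamma$. For every nested scheme and every $\beta>\gamma/(\gamma+c_\gamma)$,*

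$$\limsup_n\,n^\beta\sup ER_n=\infty,$$

*where the supremum is over distributions in $\mathcal P(\gamma,K)$ with $X$ uniform and $Y$ binary.*

Put $c=c_\gamma$, take $\rho$ as in (3.8), and let $m\to\infty$ with

$$T=\lceil m^{\rho-1}\log m\rceil,\qquad p=m^2,\qquad n=\lceil m^{\gamma+c}\rceil.$$

By (3.8), $M^{c-1}=O(m\log m)$ and

$$q:=n\omega\le2(\log m)^{-\gamma-1}\to0.$$

Choose a random pattern as follows, with all choices independent. Open a uniformly chosen band in each floor. Select each of its slots with probability $1/m$, and give each wire a fair sign. The number of wires is binomial with mean $M$, so the pattern is inadmissible with probability at most $e^{-M/3}$.

Let $\mathbf P$ be the resulting law of the first $n$ observations. Let $\mathbf P_\sigma$ be their law given that slot $\sigma$ is selected. We compare these laws by the chi-square method for random mixtures, as in [10].

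**5.2. LEMMA.** *If $q\le1$, the total variation distance between $\mathbf P_\sigma$ and $\mathbf P$ is at most $7q$.*

*Proof.* Let $\mathbf P^0$ be the law obtained when no band is opened in the floor containing $\sigma$, the other floors being random as before. We compare it with the law obtained when a specified band of that floor is open. Condition on $X_1,\dots,X_n$ and on the pattern in the other floors.

The probability that some $X_i$ lies both in $V$ and in the specified band is at most $2np\omega m^{-\gamma}\le2q$. This uses $\gamma\ge2$. If no $X_i$ does so, the two conditional laws differ only in the responses from lower halves of the band's slots. Under either law, different slots are independent.

Consider a lower half containing $r$ observations. Under $\mathbf P^0$ its responses are independent Bernoulli$(2\theta)$. The chi-square divergence of the mixture from this law is

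$$m^{-2}\Big\{\frac{(1+u)^r+(1-u)^r}2-1\Big\},\qquad u=\frac{\theta^2}{2\theta(1-2\theta)}<1.$$

Since $r$ is binomial$(n,\omega)$, this expression has expectation at most $m^{-2}(\cosh q-1)\le m^{-2}q^2$. Kullback–Leibler divergence is at most chi-square divergence, and it adds over the $m^2$ slots. By the inequalities of Pinsker and Jensen, the total variation distance is at most $2q+q$. Averaging over the specified band shows that $\mathbf P$ is within $3q$ of $\mathbf P^0$.

For $\mathbf P_\sigma$, also discard the event that some $X_i$ lies in the lower half of $\sigma$. Its probability is at most $q$. The same argument then shows that $\mathbf P_\sigma$ is within $4q$ of $\mathbf P^0$. ∎

*Proof of Theorem 5.1.* Suppose the conclusion fails. Then Lemmas 4.3 and 4.7 hold uniformly over admissible patterns. Both conclusions of Lemma 4.7 persist after averaging over the random pattern, because $e^{-M/3}=o(M^{-\gamma})$.

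Let $f_\sigma\in[0,\omega]$ be the area of the lower half of $\sigma$ covered by narrow boxes of $Q[m]$. It is a function of the first $n$ observations. Lemma 4.7(a) gives $\sum_\sigma\int f_\sigma\,d\mathbf P\ge\frac12-o(1)$.

There are $1/(2\omega)$ slots. Each is selected with probability $1/(Dm)=2M\omega\ge M^{-\gamma}$. By Lemma 5.2, the expected wire area in narrow boxes is

$$\frac1{Dm}\sum_\sigma\int f_\sigma\,d\mathbf P_\sigma\ \ge\ M^{-\gamma}\Big(\frac12-\frac{7q}2-o(1)\Big).$$

This contradicts Lemma 4.7(b). ∎

## 6. DEPENDENT FEATURES COST MORE

An upper bound on the density cannot replace near independence in Theorem 3.1. For general features, the grids of part (c) already have the best exponent.

**6.1. THEOREM.** *For every $\gamma>0$ there are $K$ and a distribution in $\mathcal P(\gamma,K)$, with $Y$ binary and $X$ having density at most $2$, under which every nested scheme satisfies*

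$$\limsup_n\,n^\beta ER_n=\infty\qquad\text{for all }\beta>\gamma/(\gamma+2).$$

*Proof.* For each $L\ge2$ work in the strip $U_L=(0,1]\times(2^{-L},2^{1-L}]$, and put $\mu_l=2^{l\cdot L!}$ for $0\le l\le L$. For $1\le l<L$, let $e_l$ be binary digit number $l\cdot L!$ of $x_1$. Let $e_L$ be digit number $L\cdot L!$ of $x_2$. Define subsets of $U_L$ by

$$H_0=\{e_1=\dots=e_L=0\},\qquad H_j=\{e_l=0\text{ for }l<j,\ e_l=1\text{ for }l\ge j\}\quad(1\le j\le L).$$

On $H_0$, let the density be $1$ and $h=2\theta$. On $H_j$, $j\ge1$, let the density be $\mu_j^{-\gamma}$ and $h=3\theta$. The rest of $U_L$ has density zero. Spread the remaining probability uniformly over the upper half of $U$, with $h=2\theta$.

Cutting $U_L$ wherever $e_l$ changes takes at most $\mu_l$ boxes, and fits $h$ exactly on $H_0,\dots,H_l$. The error is at most $\mu_{l+1}^{-\gamma}$ for $l<L$, and is zero for $l=L$. Without cuts it is at most $\mu_1^{-\gamma}$. The numbers $\mu_1,\dots,\mu_L$, listed strip after strip, at least double at each step. Membership in some $\mathcal P(\gamma,K)$ follows as in the proof of Theorem 4.1.

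Suppose the conclusion fails, so that (4.4) holds with $c=2$. Fix a large $L$, put $\eta=8^{-L}$, and restrict all partitions to $U_L$. Write $\lambda$ for area, and note that $\lambda(H_0)=4^{-L}$. Up to null sets, $H_j$ is the translate of $H_0$ by $(t_j,1/\mu_L)$, where

$$t_j=\sum_{l=j}^{L-1}\mu_l^{-1}\le2/\mu_j,\qquad t_L=0.$$

Call a box *$j$-thin* if its width is less than $t_j/\eta$ or its height is less than $1/(\eta\mu_L)$. If $B$ is not $j$-thin, translation gives $\lambda(B\cap H_j)\ge\lambda(B\cap H_0)-2\eta\lambda(B)$. Such a box contributes at least

$$\tfrac14\theta^2\mu_j^{-\gamma}\{\lambda(B\cap H_0)-2\eta\lambda(B)\}$$

to $A$. By (4.4), the boxes of $Q[\mu_j]$ that are not $j$-thin cover an expected area of at most $2\eta+C\mu_1^{-\varepsilon}$ in $H_0$.

Put $\delta_j=2\eta^{-2}\mu_j^{-2+1/L}$. Again by (4.4), for $L\ge2/\varepsilon$ the boxes of $Q[\mu_j]$ with area at most $\delta_j$ cover an expected area of at most $C\eta^{-2}\mu_1^{-\varepsilon/2}$ in $H_0$.

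Summed over $j\le L$, these two bounds are $o(4^{-L})$, since $\mu_1=2^{L!}$. So for some training sample, some point of $H_0$ avoids all the exceptional boxes. Its boxes $B_j\in Q[\mu_j]$ satisfy $B_1\supset\dots\supset B_L$, and each $B_j$ is $j$-thin with area greater than $\delta_j$.

Since $t_L=0$, the height of $B_L$ is less than $1/(\eta\mu_L)$. Let $j$ be the first index for which $B_j$ has this property. If $j>1$, then $B_{j-1}$ is thin because of its width, so $B_j$ has width less than $2/(\eta\mu_{j-1})$. For $j=1$ that bound is trivial. Therefore

$$\lambda(B_j)<\frac{2}{\eta^2\mu_{j-1}\mu_L}\le\delta_j,$$

because $L+j-1\ge j(2-1/L)$. This is a contradiction. ∎

Two questions remain open. One is the minimax exponent for nearly independent features when $\gamma<2$, where the proof of Lemma 5.2 no longer hides the open bands. The other is the counterpart of $\phi$ in three or more dimensions, where the planar count (3.6) is unavailable.

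## REFERENCES

[1] BINEV, P., COHEN, A., DAHMEN, W., DEVORE, R., AND TEMLYAKOV, V. (2005). Universal algorithms for learning theory. Part I: Piecewise constant functions. *J. Mach. Learn. Res.* **6**, 1297–1321.

[2] BLANC, G., LANGE, J., AND TAN, L.-Y. (2019). Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375.

[3] BOUCHERON, S., BOUSQUET, O., AND LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

[4] CHROBAK, M., KENYON, C., NOGA, J., AND YOUNG, N. E. (2008). Incremental medians via online bidding. *Algorithmica* **50**, 455–478.

[5] DOMINGOS, P., AND HULTEN, G. (2000). Mining high-speed data streams. In *Proc. Sixth ACM SIGKDD Conference*, 71–80.

[6] DONOHO, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

[7] EFRON, B., AND STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

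[8] GORDON, L., AND OLSHEN, R. A. (1984). Almost surely consistent nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.* **15**, 147–163.

[9] GYÖRFI, L., KOHLER, M., KRZYŻAK, A., AND WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[10] INGSTER, YU. I., AND SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[11] MOURTADA, J., GAÏFFAS, S., AND SCORNET, E. (2017). Universal consistency and minimax rates for online Mondrian forests. arXiv:1711.02887.

[12] OLSHEN, R. A. (2007). Tree-structured regression and the differentiation of integrals. *Ann. Statist.* **35**, 1–12.

[13] PATERSON, M. S., AND YAO, F. F. (1992). Optimal binary space partitions for orthogonal objects. *J. Algorithms* **13**, 99–113.

[14] XU, Z., GHOSH, S., AND TAN, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
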